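\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmin}{\underline{\pi}}
\newcommand{\pmax}{\bar{\pi}}

\title{Private Statistical Estimation of Many Quantiles:\\ A Short Proof Without the Minimum Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recursive exponential mechanism (RecExp) estimates $m$ quantiles of a distribution under differential privacy. Lalanne, Garivier and Gribonval proved a concentration inequality showing that its error grows only polylogarithmically with $m$. Their proof combines a worst-case utility theorem of Kaplan, Schnapp and Stemmer, the law of the smallest gap in the sample, and a concentration lemma for order statistics. We give a short direct proof whose only outside ingredient is Hoeffding's inequality. It rests on one observation: the distance between the two neighbors of a sample point has an integrable reciprocal, as one sees by leaving that point out. The smallest gap then plays no role, and there is no threshold on it to optimize. The resulting inequality implies the original one with its constants. It needs fewer hypotheses, and its privacy term is smaller than the square of the original term.
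\end{abstract}

\section{Introduction}

A quantile computed exactly from a dataset is typically the record of one individual, so publishing it can disclose that record. Differential privacy \citep{dwork2006} prevents this by requiring a randomized output whose law depends little on any single record. The statistical question is how much accuracy the randomization costs.

Let $\pi$ be a probability density on $[0,1]$, with distribution function and quantile function
\[
F(x)=\int_0^x\pi ,\qquad F^{-1}(p)=\inf\{x : F(x)\ge p\}.
\]
We observe independent samples $X_1,\dots,X_n$ from $\pi$ and are given orders $0<p_1\le\dots\le p_m<1$. The goal is a private vector $\mathbf q=(q_1,\dots,q_m)$ close to $F^{-1}(\mathbf p)=(F^{-1}(p_1),\dots,F^{-1}(p_m))$. The main theorem of \citet[Theorem~3.5]{lalanne2023} bounds the tail of $\|\mathbf q-F^{-1}(\mathbf p)\|_\infty$ when $\mathbf q$ is computed by RecExp. This article gives a simpler proof of that theorem.

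\subsection{Related work}

The usual private estimator of one quantile, QExp \citep{smith2011}, is an instance of the exponential mechanism of \citet{mcsherry2007}. For several quantiles, \citet{gillenwater2021} proposed a joint exponential mechanism, and \citet{kaplan2022} then introduced RecExp under the name ApproximateQuantiles. They bounded its rank error on a fixed dataset in terms of the minimum gap between data points. \citet{khodak2023} extended this analysis to general base measures. They express the error through the normalizing constant of the mechanism, which for the uniform measure they bound using the minimum gap. \citet{imola2025} obtained a smaller rank error for well-separated orders with a different algorithm, also assuming a minimum gap.

On the statistical side, QExp was analyzed by \citet{smith2011} and \citet{asi2020}, and RecExp by \citet{lalanne2023}. Later, \citet{ramsay2024} used a general inequality of \citet{ramsay2022} to bound the sample complexity of the joint mechanism. Their bound is polynomial in $m$, and for RecExp they refer to \citet{kaplan2022}. We know of no proof of the theorem considered here other than the original one.

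\subsection{Contributions}

We prove Theorem~\ref{thm:main} from the definition of RecExp and Hoeffding's inequality. The theorem of \citet{lalanne2023} follows at once (Corollary~\ref{cor:lgg}). The table shows what becomes of each part of their argument.

\begin{center}\small
\begin{tabular}{@{}p{0.56\linewidth}p{0.38\linewidth}@{}}
\toprule
Original proof & This proof\\
\midrule
Tail of the minimum gap, from the joint law of uniform spacings, a coupling and a Taylor estimate (their Lemma~3.2)
& The one-line expectation \eqref{eq:loo}\\[3pt]
Conditioning on a gap event, and balancing its threshold against a confidence level (their Appendix~E)
& Not needed\\[3pt]
Utility of RecExp on a fixed dataset, imported from \citet{kaplan2022} (their Fact~2.2)
& The ratio \eqref{eq:ratio} and the recursion \eqref{eq:rec}, both proved here\\[3pt]
Concentration of a block of order statistics, by multiplicative Chernoff bounds (their Lemma~3.1)
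& Hoeffding's inequality at $2m$ fixed points\\
\bottomrule
\end{tabular}
\end{center}

The new step is Lemma~\ref{lem:call}. It averages the reciprocal of the normalizing constant over the sample, using an interval made of two consecutive gaps. The other ideas are known. Comparing the weight of bad outputs with that of a set of good ones is the standard argument of \citet{mcsherry2007}. That errors add along a branch of the recursion is due to \citet[Lemma~3.2]{kaplan2022}. Reducing a quantile deviation to a binomial tail is textbook material \citep[Section~2.3.2]{serfling1980}. The cancellation in \eqref{eq:loo} is the size-biasing behind the inspection paradox.

\section{Background}

This section fixes the notation and describes the law of the output of RecExp. Throughout,
\[
N(x)=|\{i : X_i<x\}|,\qquad L=\log_2(2m),\qquad \lambda=\frac{\epsilon}{2L}.
\]
The data point of \emph{rank} $k$ is the $k$-th smallest. Almost surely, the data points are distinct, lie in $(0,1)$, and differ from all outputs of the algorithms below. We ignore the exceptional null set.

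\subsection{Differential privacy}

A randomized algorithm is $\epsilon$-differentially private if adding or removing one data point changes the probability of every set of outputs by a factor of at most $e^\epsilon$. RecExp has this property \citep[Lemma~3.1]{kaplan2022}. Our proofs do not use it, and they hold for every $\epsilon>0$. We calibrate the noise as in the theorem of \citet{lalanne2023}. To protect against the replacement of a point, one substitutes $\epsilon/2$ for $\epsilon$ in the algorithm, and hence in both their bound and ours.

\subsection{Private empirical quantile estimation}

\paragraph{QExp.} The input is an interval, $k$ data points in it, an order $\theta\in[0,1]$ and a budget $\epsilon'$. The output is a random point of the interval. Its density at $x$ is proportional to $\exp(-\frac{\epsilon'}{2}|c(x)-\lfloor k\theta\rfloor|)$, where $c(x)$ is the number of these data points below $x$.

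\paragraph{RecExp.} This is Algorithm~1 of \citet{kaplan2022}. Set $p_0=q_0=0$ and $p_{m+1}=q_{m+1}=1$, and start from the pair of indices $(a,b)=(0,m+1)$. If $b-a=1$, do nothing. Otherwise let $j=\lfloor(a+b)/2\rfloor$ and write
\[
p_j=(1-\theta)p_a+\theta p_b,\qquad \theta\in[0,1].
\]
Draw $q_j$ by running QExp on the interval $(q_a,q_b)$ and the data it contains, with order $\theta$ and budget $\epsilon/L$. Then recurse on $(a,j)$ and $(j,b)$.

In this call $c(x)=N(x)-N(q_a)$ and $k=N(q_b)-N(q_a)$. So, given the sample and the earlier outputs, the density of $q_j$ on $(q_a,q_b)$ is proportional to
\begin{equation}\label{eq:law}
e^{-\lambda|N(x)-r_j|},\qquad\text{where}\quad r_j=\big\lfloor(1-\theta)N(q_a)+\theta N(q_b)\big\rfloor .
\end{equation}
Each recursive call receives at most half of the indices of its parent, so there are at most $L$ levels.

\subsection{Binomial concentration}

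For fixed $x$, the count $N(x)$ is binomial with parameters $n$ and $F(x)$. The following is the only result that our proofs borrow.

\begin{fact}[\citealp{hoeffding1963}]\label{fact:hoeffding}
If $B$ is a binomial variable with $n$ trials and $s\ge0$, then each of $\Prob(B\ge\E B+s)$ and $\Prob(B\le\E B-s)$ is at most $e^{-2s^2/n}$.
\end{fact}

\section{Statistical utility of RecExp}

We first compare $N(q_j)$ with its target $r_j$, then with $np_j$, and finally pass from $N$ to $F$.

\subsection{How to avoid the minimum gap}

To show that a call is accurate, one needs a lower bound on the normalizing constant of \eqref{eq:law}. The usual choice is the length of the gap on which $N=r_j$. The reciprocal of one gap has infinite mean, already for uniform samples, so the resulting estimate cannot simply be averaged. Moreover, an earlier output may have cut off most of this gap.

Both difficulties disappear if we give up two ranks. A call can err by more than two ranks only if its interval contains three consecutive data points next to the target. The two gaps between them are uncut, and the reciprocal of their total length is integrable. For uniform samples this integrability can be read from the classical Beta laws of spacings \citep{pyke1965}. Leaving out the middle point proves it for any bounded density, without computing a law.

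\begin{lemma}[Error of one call]\label{lem:call}
Suppose that $\pi\le\pmax$ almost everywhere. For every $j\in\{1,\dots,m\}$ and $t\ge0$,
\[
\Prob\big(|N(q_j)-r_j|>t+2\big)\le n^2\pmax\,e^{-\lambda t}.
\]
\end{lemma}

Here and below, probabilities are over both the sample and the algorithm. Appendix~\ref{app:call} contains the proof. The second lemma is deterministic and is proved in Appendix~\ref{app:tree}.

\begin{lemma}[Accumulation of errors]\label{lem:tree}
Let $t\ge0$. If $|N(q_j)-r_j|\le t+2$ for all $j$, then $|N(q_j)-np_j|\le L(t+3)$ for all $j$.
\end{lemma}

\begin{remark}
The extra unit per level pays for the rounding in \eqref{eq:law}. The bound quoted in \citet[Fact~2.2]{lalanne2023} has no such term, but one is needed for large $\epsilon$. For ten distinct data points and $\mathbf p=(0.39,0.4)$, we have $N(q_1)=N(q_2)=3$ with probability tending to one as $\epsilon\to\infty$, whereas $\lfloor np_2\rfloor=4$. Corollary~\ref{cor:lgg} shows that their statistical theorem is unaffected.
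\end{remark}

\subsection{Statistical properties of RecExp}

We state the result on the scale of $F$, where no lower bound on the density is needed.

\begin{theorem}[Statistical utility of RecExp]\label{thm:main}
Let $X_1,\dots,X_n$ be independent with a density $\pi$ on $[0,1]$ satisfying $\pi\le\pmax$ almost everywhere, and let $\mathbf q$ be the output of RecExp for the orders $\mathbf p$. For every $u>0$,
\[
\Prob\Big(\max_j|F(q_j)-p_j|>u\Big)\le mn^2\pmax\,e^{-\frac{\epsilon nu}{16L^2}}+2m\,e^{-\frac{nu^2}{8}}.
\]
\end{theorem}

The two lemmas place every $N(q_j)$ within $3nu/4$ of $np_j$, and Fact~\ref{fact:hoeffding} accounts for the remaining $nu/4$. Appendix~\ref{app:main} gives the complete proof.

\begin{corollary}[Theorem 3.5 of \citealp{lalanne2023}]\label{cor:lgg}
Suppose in addition that $\pi\ge\pmin>0$ almost everywhere on $[0,1]$. For every $\gamma>0$,
\[
\Prob\big(\|\mathbf q-F^{-1}(\mathbf p)\|_\infty>\gamma\big)\le
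4n\sqrt{2e\pmax m}\;e^{-\frac{\epsilon n\gamma\pmin}{32(\log_2(2m))^2}}+4m\,e^{-\frac{\gamma^2\pmin^2}{8}n}.
\]
\end{corollary}

The deduction is in Appendix~\ref{app:cor}. The original statement also assumes $\min_j\min(p_j,1-p_j)>2/n$ and $\gamma<2\min_j\min(p_j,1-p_j)/\pmin$. Neither condition is needed.

\paragraph{Statistical complexity.} At $u=\gamma\pmin$, the second term of Theorem~\ref{thm:main} has the original exponent and half the original prefactor.

\paragraph{Privacy overhead.} At $u=\gamma\pmin$, the first term is the square of the original one, divided by $32e$. The square root in the original bound comes from balancing the probability of a small gap against the error of the mechanism, a step that is absent here.

\begin{remark}
For $m=1$, RecExp is QExp, and Corollary~\ref{cor:lgg} gives Theorem~3.3 of \citet{lalanne2023}. A union bound over $m$ runs of QExp, each with budget $\epsilon/m$, then gives their Corollary~3.4.
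\end{remark}

\section{Conclusion}

The statistical guarantee for RecExp does not require a guarantee for fixed datasets or any control of the smallest gap. One first-moment bound handles every call, wherever the earlier outputs have fallen. We have not optimized the constants, and the argument does not show whether the factor $L^2$ in the exponent is necessary for arbitrary orders.

\appendix

\section{Proof of Lemma~\ref{lem:call}}\label{app:call}

The data points other than $X_i$ cut $(0,1)$ into $n$ open cells. Let $\ell_i$ be the length of the cell containing $X_i$. Given the other points, $X_i$ falls in a cell $C$ with probability at most $\pmax|C|$, so
\begin{equation}\label{eq:loo}
\E\,\frac1{\ell_i}\le\E\sum_C\frac{\pmax|C|}{|C|}=n\pmax .
\end{equation}

Now condition on the sample and on the outputs drawn before $q_j$. The interval $(q_a,q_b)$ contains the data points of ranks $N(q_a)+1,\dots,N(q_b)$, and $N(q_a)\le r_j\le N(q_b)$. The event $|N(q_j)-r_j|>t+2$ is impossible unless $N(q_b)\ge r_j+3$ or $N(q_a)\le r_j-3$. In the first case the interval contains the points of ranks $r_j+1,r_j+2,r_j+3$. In the second it contains those of ranks $r_j-2,r_j-1,r_j$.

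Let $X_i$ be the middle point of such a triple. Its cell is the interval between the other two points. This cell lies in $(q_a,q_b)$, and $|N-r_j|\le2$ on it. By \eqref{eq:law}, the conditional probability of the event is therefore at most
\begin{equation}\label{eq:ratio}
\frac{(q_b-q_a)\,e^{-\lambda(t+2)}}{\ell_i\,e^{-2\lambda}}\le e^{-\lambda t}\sum_{k=1}^n\frac1{\ell_k}.
\end{equation}
Take expectations and apply \eqref{eq:loo} to each term. \qed

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Put $d_j=N(q_j)-np_j$, so that $d_0=d_{m+1}=0$. By \eqref{eq:law}, $r_j=\lfloor np_j+(1-\theta)d_a+\theta d_b\rfloor$. Hence
\begin{equation}\label{eq:rec}
|d_j|\le|N(q_j)-r_j|+|r_j-np_j|\le t+3+\max(|d_a|,|d_b|).
\end{equation}
Each of $a$ and $b$ is $0$, $m+1$, or an index treated at an earlier level. By induction, $|d_j|\le h(t+3)$ at the $h$-th level, and $h\le L$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

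We may assume $u<1$ and $2me^{-nu^2/8}<1$, since otherwise the claim is trivial. Then $nu>nu^2>8\ln(2m)>5L$. With $t=nu/(8L)$, this gives $L(t+3)\le nu/8+3nu/5\le3nu/4$. By Lemma~\ref{lem:call}, a union bound and Lemma~\ref{lem:tree}, the event
\begin{equation}\label{eq:ranks}
|N(q_j)-np_j|\le 3nu/4\quad\text{for all } j
\end{equation}
fails with probability at most $mn^2\pmax e^{-\lambda t}=mn^2\pmax e^{-\epsilon nu/(16L^2)}$.

Let $x_j^\pm=F^{-1}(p_j\pm u)$ whenever $p_j\pm u\in(0,1)$. These points are not random, and $F(x_j^\pm)=p_j\pm u$ because $F$ is continuous. Suppose that \eqref{eq:ranks} holds. If $F(q_j)>p_j+u$, then $x_j^+$ is defined and lies below $q_j$, so
\[
N(x_j^+)\le N(q_j)\le nF(x_j^+)-nu/4 .
\]
If $F(q_j)<p_j-u$, then $x_j^-$ is defined and lies above $q_j$, so
\[
N(x_j^-)\ge N(q_j)\ge nF(x_j^-)+nu/4 .
\]
By Fact~\ref{fact:hoeffding}, each of these at most $2m$ deviations of $N(x_j^\pm)$ has probability at most $e^{-nu^2/8}$. A union bound completes the proof. \qed

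\section{Proof of Corollary~\ref{cor:lgg}}\label{app:cor}

Let $A$ be the first term of the claimed bound. We may assume $A<1$. Since $|F(q_j)-p_j|\ge\pmin\,|q_j-F^{-1}(p_j)|$, Theorem~\ref{thm:main} with $u=\gamma\pmin$ gives
\[
\Prob\big(\|\mathbf q-F^{-1}(\mathbf p)\|_\infty>\gamma\big)\le\frac{A^2}{32e}+2m\,e^{-\frac{\gamma^2\pmin^2}{8}n},
\]
and $A^2/(32e)\le A$. \qed

\end{document}
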